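# Regularized Online Allocation without Budget Feedback: A Sharp $\log^3 T$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-solving algorithms for regularized online allocation have two inputs: the sample of past requests and the remaining budget. We determine what the sample alone achieves with high probability. Call a policy *blind* if it sees past requests only as an unordered multiset and never sees its budget or its earlier decisions. Under local second-order growth, the smallest regret that a blind policy can guarantee with probability $1-\delta$ is $\Theta(\delta^{-2}\log^3T)$, uniformly for $T^{-1/30}\le\delta\le1/2$. The upper bound allows an unknown distribution, any concave Lipschitz regularizer, and degenerate constraints. The lower bound holds even for a known distribution, on every instance with a positively priced resource whose consumption is random.

## 1 Introduction

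In online allocation, a planner spends fixed budgets on requests that arrive one at a time. The regularized problem adds a concave function of average consumption to the objective, in order to express aims such as fairness or balanced load. Ma, Cao, Tsang and Xia (2022) obtain $O(\log T)$ expected regret by re-solving an empirical dual program with the remaining budget. They ask whether this constraint update is needed. Their Theorem 5 gives a partial answer: prices that converge quickly enough to the fluid price have expected regret $\Omega(\sqrt T)$.

That theorem concerns one way of using the sample. We ask what the *best* use of the sample achieves. A policy that sees the ordered history can recompute its budget, but the empirical dual function does not record order. Removing the budget from a re-solving algorithm therefore leaves a function of the multiset of past requests.

Such a policy seems unable to correct its spending, since it does not know what it has spent. We show that on most sample paths it can do so almost perfectly.

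### 1.1 Contributions

*Polylogarithmic regret from the sample alone.* We construct a blind policy whose regret is $O(\delta^{-2}\log^3T)$ with probability $1-\delta$ (Theorem 1). It rounds its prices so coarsely that later samples reproduce them. It can then infer its past consumption from the current sample.

*A matching lower bound.* Every blind policy obeys the same bound from below, with the same powers of $\log T$ and $\delta$ (Theorem 2). In particular, the optimal median regret is $\Theta(\log^3T)$.

*Indivisible requests.* The general policy mixes actions. For a single resource, or finitely many consumption vectors, we obtain the same guarantee without mixing (Theorem 3).

A heuristic explains the rate. When $s$ periods remain, cumulative excess demand will move by about $\sqrt s$. Its binary digit of size $A\sqrt s$ therefore changes with probability about $1/A$. If the digit stays fixed, a policy can act on it once and later deduce that it did so. This action costs about $A^2$. There are about $\log T$ digits, so we need $A\approx\log T/\delta$, and the total cost is $A^2\log T$.

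### 1.2 Related Work

#### 1.2.1 Online allocation

Li and Ye (2022), Bray (2025) and Ma et al. (2022) establish logarithmic or nearly logarithmic regret by re-solving. Jiang, Ma and Zhang (2025) and Chen and Wang (2025) relax non-degeneracy, and Lyu (2026) reaches $O(\log T)$ with a first-order method. All of these policies read the remaining budget. Dual descent (Balseiro, Lu and Mirrokni, 2021) tracks consumption through its iterate, so it is not blind either.

The published guarantees we know for policies that ignore their own consumption have order $\sqrt T$ up to logarithms; see Li and Ye (2022). The closest lower bounds are Theorem 5 of Ma et al. and the $\Omega(\sqrt T)$ bound of Arlotto and Gurvich (2019) for non-adaptive policies. Both concern expectations, and neither covers all blind policies. Faw, Singla and Wang (2026) study a different restriction, in which decisions use offline samples and no online history.

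#### 1.2.2 Rounding and history independence

Rounding to a randomly shifted grid, so that an approximate quantity can be recomputed exactly, is an idea of Saks and Zhou (1999). It also underlies replicable estimation (Impagliazzo, Lei, Pitassi and Sorrell, 2022), where a cost of $\delta^{-2}$ appears as well. Our restriction resembles history independence for data structures (Naor and Teague, 2001). The additional difficulty here is that past decisions are irrevocable and their total must meet a budget.

### 1.3 Notations

Norms are Euclidean. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the quantities in the assumptions. The horizon $T$ is sufficiently large throughout. We write $P_tg=t^{-1}\sum_{s\le t}g(\xi_s)$. Optimizers are selected by fixed measurable rules, and a minimizer that does not exist is replaced by $0$.

## 2 Regularized Online Allocation Problem

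The requests $\xi_t=(f_t,b_t)$ are i.i.d. Action $x\in\mathcal X$ earns $f_t(x)$ and consumes $b_tx\in\mathbb R^m$. The hindsight optimum is

$$
\mathrm{OPT}=\max_{x_t\in\mathcal X}\Big\{\sum_{t=1}^Tf_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^Tb_tx_t\Big):\ \sum_{t=1}^Tb_tx_t\le dT\Big\}.
$$

The random variable $\mathrm{Reg}$ is OPT minus the objective value of the implemented actions.

**Definition 1.** A *blind policy* draws a random seed, independent of the requests, before the first period. Its proposal $\tilde x_{t+1}$ is a function of $T$, the seed, the multiset $\{\xi_1,\dots,\xi_t\}$, and $\xi_{t+1}$.

As in Ma et al., a proposal that would exceed a budget is replaced by the void action $0$. The policy is not told when this happens. The sample average approximation (SAA) version of their Algorithm 3 is blind. We write $\mathcal F_t$ for the σ-field generated by the seed and $\xi_1,\dots,\xi_t$.

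### 2.1 The dual problem

Let $\bar b$ bound $\|b_tx\|$, and put $\mathcal Z=\{a:a\le d,\ \|a\|\le\bar b\}$. Define

$$
h_t(\nu)=\max_{x\in\mathcal X}\{f_t(x)-\nu^\top b_tx\},\qquad R(\nu)=\max_{a\in\mathcal Z}\{r(a)+\nu^\top a\}.
$$

Let $x_t(\nu)$ attain the first maximum, and let $y_t(\nu)=b_tx_t(\nu)\in-\partial h_t(\nu)$. Write $h,\bar y$ for the expectations of $h_t,y_t$, and $\hat h_t,\hat y_t$ for their averages over the first $t$ requests. The fluid dual problem is to minimize $h+R$. Here $\nu$ is the sum of the two dual variables of Ma et al.

### 2.2 Assumptions

**Assumption 1 (Boundedness and concavity).** The set $\mathcal X$ is compact and convex and contains $0$. Each $f_t$ is continuous and concave, with $|f_t|\le\bar f$ and $\|b_tx\|\le\bar b$ on $\mathcal X$. All $d_i$ are positive. The regularizer is concave and Lipschitz on $\{\|a\|\le\bar b\}$.

**Assumption 2 (Second-order growth).** The function $h+R$ has a minimizer $\nu^*$. For some $\kappa,\rho>0$ and all $\nu,\nu'$ in the open ball $B$ of radius $\rho$ about $\nu^*$,

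$$
(\bar y(\nu)-\bar y(\nu'))^\top(\nu'-\nu)\ge\kappa\|\nu-\nu'\|^2 .
$$

**Assumption 3 (Moment smoothness).** For all $\nu\in B$ and $\epsilon>0$, we have $\mathbb E\sup_{\|\nu'-\nu\|\le\epsilon}\|y_t(\nu')-y_t(\nu)\|\le L\epsilon$.

Assumptions 2 and 3 are counterparts, on a ball of prices, of Assumptions 3 and 4 of Ma et al. Unlike those authors, we require concave rewards.

The map $\bar y=-\nabla h$ is Lipschitz on $B$, and $a^*:=\bar y(\nu^*)$ belongs to $\partial R(\nu^*)$. Put $y_t^*=y_t(\nu^*)$. Define the *loss* and the *terminal penalty* by

$$
\ell_t(x)=h_t(\nu^*)-f_t(x)+\nu^{*\top}b_tx,\qquad \Phi(Y)=TR(\nu^*)-Tr(Y/T)-\nu^{*\top}Y .
$$

The loss is convex, bounded and nonnegative. The penalty is $C$-Lipschitz, is nonnegative on $T\mathcal Z$, and vanishes at $Ta^*$. Our last assumption is used only for the lower bound.

**Assumption 4 (A priced random direction).** There is $e\in\mathbb R^m$ with $\operatorname{Var}(e^\top y_t^*)>0$ and $\Phi(Y)\ge|e^\top(Y-Ta^*)|$ on $T\mathcal Z$.

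This holds if some resource $i$ has a positive budget multiplier $\lambda_i^*$ and non-constant consumption $(y^*_t)_i$. Take $e$ to be $\lambda_i^*$ times the $i$th unit vector.

## 3 Dual Convergence

Let $m_t(\epsilon)=\sup_{\|\nu-\nu^*\|\le\epsilon}\|y_t(\nu)-y_t^*\|$. The subgradient inequality gives

$$
\ell_t(x_t(\nu))\le(\nu-\nu^*)^\top(y_t^*-y_t(\nu))\le\epsilon\,m_t(\epsilon)\quad\text{if }\|\nu-\nu^*\|\le\epsilon. \tag{3.1}
$$

**Lemma 1.** There is an event $\mathcal E$, determined by the requests, with probability at least $1-1/T$, on which the following hold for all intervals $I\subseteq\{1,\dots,T\}$.

1. $\|\sum_I(y_t^*-a^*)\|\le C\sqrt{|I|\log T}$, and $\sum_Im_t(\epsilon)\le C(\epsilon|I|+\log T)$ for all $\epsilon>0$.
2. Every action sequence satisfies $\sum_I\|b_tx_t-y_t^*\|\le C\sqrt{|I|\sum_I\ell_t(x_t)}+C\log T$.
3. The gap $\Gamma=\sum_{t\le T}h_t(\nu^*)+TR(\nu^*)-\mathrm{OPT}$ lies in $[0,C\log T]$.

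We also need to know how far estimates move as the sample grows. Put $E_t=\sup_{\nu\in B}\|\hat y_t(\nu)-\bar y(\nu)\|$.

**Lemma 2.** We have $\mathbb E\sup_{t\ge k}E_t\le C/\sqrt k$. For $\nu\in B$, every element of $-\partial\hat h_t(\nu)$ is within $E_t$ of $\bar y(\nu)$. For a fixed bounded function $g$,

$$
\mathbb E\operatorname{diam}\{P_tg:k\le t\le T\}\le4\sqrt{\mathbb E\|g\|^2\,(1/k-1/T)}. \tag{3.2}
$$

**Lemma 3.** Let $\Psi$ be a finite convex function, $\|q-\nu^*\|\le\rho/2$, and $Y\in\partial\Psi(q)$. Given $s>0$ and $v\in\mathbb R^m$, suppose that

$$
\Lambda:=E_t+\|v+s\bar y(q)-Y\|/s<\kappa\rho/2 .
$$

Then $s\hat h_t(\nu)-v^\top\nu+\Psi(\nu)$ has a minimizer. Every minimizer $q'$ satisfies $\|q'-q\|\le\Lambda/\kappa$, and some $Y'\in\partial\Psi(q')$ satisfies $\|v+s\bar y(q')-Y'\|\le sE_t$.

## 4 Algorithm Framework

Fix a target regret $M\in[\log^3T,T^{1/3}]$. Put $A=\sqrt{M/\log T}$ and $J=\lfloor\log_2(T/M)\rfloor$. The epoch boundaries are

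$$
t_j=\lfloor2^{j-J-1}T\rfloor\ \ (1\le j\le J),\qquad t_j=T-\lfloor2^{J-j-1}T\rfloor\ \ (J<j<2J),\qquad t_{2J}=T.
$$

For $j<2J$, define

$$
n_j=t_{j+1}-t_j,\qquad \tau_j=\frac{t_j+t_{j+1}-1}2,\qquad \epsilon_j=\frac A{\sqrt{n_j}},\qquad \gamma_j=\frac{n_j\epsilon_j^{3/2}}{t_j}.
$$

Then $n_j\asymp2^{-|j-J|}T\asymp\min(t_j,T-t_j)$, and $\max_j\epsilon_j\to0$.

Let $[v]_\gamma$ be the point nearest to $v$ in $\gamma(\mathbb Z^m+U)$, where $U$ is uniform on $[0,1]^m$. Each rounded quantity below has its own independent shift $U$. The shifts form the seed and are reused in every period.

**Algorithm 1 (Blind re-solving).** In period $t+1$, propose $0$ if $t<t_1$. Otherwise find $j$ with $t_j\le t<t_{j+1}$, and compute the following from scratch.

1. For $i=1,\dots,j$:
   - If $i\le J$, let $q_i$ minimize $\hat h_t+R$.
   - If $i>J$, let $q_i$ minimize $(T-\tau_i)\hat h_t(\nu)-v_i^\top\nu+TR(\nu)$, where
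   $$v_i=\tau_i\hat y_t(p_{i-1})+\sum_{l<i}\tau_l\theta_l .$$
   - Set $p_i=[q_i]_{\epsilon_i}$, with $p_0=p_1$.
   - Set $\theta_i=[P_t\Delta_i]_{\gamma_i}$, where $\Delta_i(\xi_s)=y_s(p_{i-1})-y_s(p_i)$.
2. Set $u_t=(t/n_j)(\theta_j-P_t\Delta_j)$. Let $\nu_t$ minimize $\hat h_t(\nu)+\nu^\top(\hat y_t(p_j)+u_t/\epsilon_j)$.
3. With $\phi_t=(t_{j+1}-1-t)/n_j$, propose
$$
\tilde x_{t+1}=(1-\epsilon_j)\big[\phi_tx_{t+1}(p_{j-1})+(1-\phi_t)x_{t+1}(p_j)\big]+\epsilon_jx_{t+1}(\nu_t).
$$

The policy is blind and does not know the distribution. The vector $v_i$ is its reconstruction of cumulative consumption.

During epoch $j$, the policy passes gradually from $p_{j-1}$ to $p_j$. The effect of this change on consumption depends on the arrival order. The correction $u_t$ cancels that dependence as it arises and leaves the amount $\tau_j\theta_j$, which later samples can recover.

The first proposition is a deterministic statement about one sample.

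**Proposition 1 (Accuracy).** There is a constant $C_1$ with the following property. If $E_t\le\min_{i\le j}\epsilon_i$, then $q_i$ and $p_i$ lie within $C_1\epsilon_i$ of $\nu^*$ for all $i\le j$. If moreover $j=2J-1$, then some $Y\in T\mathcal Z$ satisfies

$$
\Phi(Y)\le CM,\qquad\Big\|Y-T\hat y_t(p_{2J-1})-\sum_{i<2J}\tau_i\theta_i\Big\|\le CM.
$$

**Proposition 2 (Stability).** With probability at least $1-C\log T/A$, the event $\mathcal E$ occurs and the following holds for every $j<2J$. For all $t\in[t_j,T]$ we have $E_t\le\epsilon_j$, and all these sample sizes give the same $p_j$ and the same $\theta_j$.

## 5 Regret Analysis

### 5.1 Regret upper bound

**Theorem 1.** Under Assumptions 1–3, for $\log^3T\le M\le T^{1/3}$, Algorithm 1 satisfies

$$
\mathbb P(\mathrm{Reg}>CM)\le C\sqrt{\log^3T/M}.
$$

Both bounds use the next lemma to pass between proposals and implemented actions. Put $\tilde Y=\sum_tb_t\tilde x_t$.

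**Lemma 4.** On $\mathcal E$, the following hold for $\log T\le M\le\sqrt T$.

1. Suppose that $\sum_t\ell_t(\tilde x_t)\le M$, and that some $Y\in T\mathcal Z$ has $\|\tilde Y-Y\|\le M$ and $\Phi(Y)\le M$. Then $\mathrm{Reg}\le CM$.
2. Under Assumption 4, $\mathrm{Reg}\le M$ implies $\sum_t\ell_t(\tilde x_t)+|e^\top(\tilde Y-Ta^*)|\le CM$.

### 5.2 Lower bound

**Theorem 2.** Under Assumptions 1–4, every blind policy, even one that knows the distribution, satisfies the following.

1. For $\log^3T\le M\le T^{1/13}$, we have $\mathbb P(\mathrm{Reg}>M)\ge c\sqrt{\log^3T/M}$.
2. For each $\varepsilon>0$ and all $T\ge T_0(\varepsilon)$, we have $\mathbb P(\mathrm{Reg}\le\varepsilon\log^3T)\le C\varepsilon^{1/6}$.

**Corollary 1.** Under Assumptions 1–4, uniformly for $T^{-1/30}\le\delta\le1/2$,

$$
\inf\{M:\text{ some blind policy has }\mathbb P(\mathrm{Reg}>M)\le\delta\}\asymp\frac{\log^3T}{\delta^2}.
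$$

For the proof, define

$$
z_t=e^\top(y_t^*-a^*),\qquad X_t=\sum_{s\le t}e^\top(b_s\tilde x_s-a^*),\qquad U_t=X_t-\sum_{s\le t}z_s .
$$

Thus $X_t$ is the imbalance and $U_t$ is the policy's cumulative correction.

Put $w=\lceil T^{1/8}\rceil$. Exponents $3/4\le\beta<\alpha\le1$ define a *window* $(t^-,t^+]$, where $t^-=T-\lfloor T^\alpha\rfloor$ and $t^+=T-\lfloor T^\beta\rfloor$. Let $\mathcal T$ be the set of multiples $t$ of $w^2$ with $2T^\beta\le T-t\le T^{(\alpha+\beta)/2}$. Call the window *$M$-tame* if

$$
\sum_{t\in\mathcal T}\frac{w^2X_t^2}{(T-t)^2}\le M\qquad\text{and}\qquad\#\Big\{t\in\mathcal T:|U_{t+w^2}-U_t|>\frac w{\log T}\Big\}\le w. \tag{5.1}
$$

**Lemma 5.** There is a constant $C_2\ge1$ with the following property. On $\mathcal E$, if $\mathrm{Reg}\le M$ and $\log^2T\le M\le T^{1/13}$, then $|X_T|\le C_2M$ and every window is $C_2M$-tame.

The main step shows that a tame imbalance cannot be reliably predicted from the multiset.

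**Proposition 3.** Fix a window, put $K=(\alpha-\beta)\log T$, and let $\log^2T\le M\le T^{(\alpha-\beta)/3}$. Let $F$ be any function of $\mathcal F_{t^-}$ and the multiset of requests in the window. For $T\ge T_0(\alpha,\beta)$,

$$
\mathbb P\big(\text{the window is not }M\text{-tame, or }|X_{t^+}-F|>M\ \big|\ \mathcal F_{t^-}\big)\ge c\min\{1,\sqrt{K^3/M}\},
$$

where $c$ does not depend on $\alpha,\beta$.

## 6 Applications

### 6.1 Strongly concave rewards

Uniformly strongly concave rewards have Lipschitz responses, so Assumption 3 holds. The lower-bound instance of Ma et al. has $f_t(x)=\omega_tx-x^2/4$ on $[0,1]$, $b_t=1$, $d=1/2$ and $r=0$, with $\omega_t$ uniform on $\{1/2,3/4\}$. Here $y_t(\nu)=2(\omega_t-\nu)$ near $\nu^*=3/8$, and all four assumptions hold. On this instance, the optimal median regret of a blind policy is $\Theta(\log^3T)$.

### 6.2 Online linear programming and max-min fairness

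Take linear rewards on a box, with $\mathbb E\,b_tb_t^\top\succ0$. Suppose that, given $b_t$, each reward coefficient has a uniformly bounded density that is uniformly positive within a fixed distance of its acceptance threshold. Then Assumptions 2 and 3 hold. Consumption vectors may be continuously distributed. Since $r$ need not be smooth, max-min and load-balancing regularizers are allowed even when several coordinates tie at the optimum.

### 6.3 Indivisible requests

**Theorem 3.** Suppose Assumptions 1–3 hold. Suppose also that every difference $y_t(\nu)-y_t(\nu')$ is a nonnegative multiple of a member of a known finite set $V$ of unit vectors. Then Theorem 1 holds for a blind policy that proposes only best responses $x_t(\nu)$. This policy uses one tuning constant that depends on the constants in the assumptions.

The condition on $V$ holds for every single-resource problem, and whenever best responses have finitely many possible consumption vectors. Corollary 1 therefore holds with accept/reject decisions for the multisecretary, knapsack and network revenue management instances that satisfy our assumptions.

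## 7 Discussion

At fixed confidence, blindness raises the regret guarantee from $O(\log T)$ to exactly order $\log^3T$. The larger cost lies in the tail. It decays only as $M^{-1/2}$ over a polynomial range, so expected regret remains polynomial, in line with the conclusion of Ma et al.

We have not determined whether mixing can be avoided when there are several resources and infinitely many consumption directions. Non-concave rewards are also left open.

## References

- Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*.
- Balseiro, S., Lu, H. and Mirrokni, V. (2021). Regularized online allocation problems: fairness and beyond. *ICML*.
- Bray, R. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.
- Chen, Y. and Wang, W. (2025). Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.
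- Faw, M., Singla, S. and Wang, Y. (2026). Online allocation using few samples. arXiv:2609.17343.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Jiang, J., Ma, W. and Zhang, J. (2025). Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*.
- Li, X. and Ye, Y. (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*.
- Lyu, J. (2026). Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.
- Ma, W., Cao, Y., Tsang, D. and Xia, D. (2022). Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.
- Naor, M. and Teague, V. (2001). Anti-persistence: history independent data structures. *STOC*.
- Petrov, V. (1995). *Limit Theorems of Probability Theory*. Oxford.
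- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton.
- Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Supplement: Proofs of Main Results

### A.1 Proof of Lemma 1

*Part 1.* Apply Hoeffding's inequality to the first sum and Bernstein's inequality to the second. Take a union bound over intervals and dyadic $\epsilon\in[1/T,1]$. Since $m_t$ is bounded and nondecreasing, the bound extends to all $\epsilon$.

*Part 2.* For a unit vector $v$ and any action $x$,

$$
-\ell_t(x)+\epsilon v^\top b_tx\le h_t(\nu^*-\epsilon v)-h_t(\nu^*)\le\epsilon v^\top y_t(\nu^*-\epsilon v).
$$

Hence $\|b_tx-y_t^*\|\le\ell_t(x)/\epsilon+m_t(\epsilon)$. Sum over $I$, use part 1, and optimize $\epsilon$.

*Part 3.* The primal domain is compact and the objective is concave and continuous. The minimax theorem therefore gives $\mathrm{OPT}=\inf_\nu\{\sum_th_t(\nu)+TR(\nu)\}$. Since $a^*\in\partial R(\nu^*)$, we have $0\le\Gamma\le\sup_v\{v^\top W-S(v)\}$, where

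$$
W=\sum_t(y_t^*-a^*),\qquad S(v)=\sum_t\big[h_t(\nu^*+v)-h_t(\nu^*)+v^\top y_t^*\big].
$$

The function $S$ is convex and nonnegative, with $S(0)=0$.

Let $\epsilon=C'\sqrt{\log T/T}$. For fixed $v$ with $\|v\|=\epsilon$, the summands lie in $[0,C\epsilon]$ and have mean at least $\kappa\epsilon^2/2$. By Chernoff's bound, $S(v)\ge\kappa T\epsilon^2/4$ except with probability $e^{-cT\epsilon}$.

By part 1, $S$ is $CT\epsilon$-Lipschitz on the ball of radius $\epsilon$. A net of constant size therefore gives $S\ge\kappa T\epsilon^2/8\ge\epsilon\|W\|$ on the whole sphere, provided $C'$ is large. By convexity, $v^\top W-S(v)\le0$ outside the ball. Inside the ball it is at most $\epsilon\|W\|\le C\log T$. ∎

### A.2 Proof of Lemma 2

By Assumption 3, an $\epsilon$-net of $B$ gives $O(\epsilon^{-m})$ brackets of $L^2$ size $O(\sqrt\epsilon)$ for each coordinate of the class $\{y_t(\nu):\nu\in B\}$. For a bounded class with polynomial bracketing numbers, $\sup_g|P_tg-\mathbb Eg|$ has second moment $O(1/t)$ (van der Vaart and Wellner, Theorems 2.14.2 and 2.14.5). The sequence $E_t$ is a reverse submartingale, so Doob's $L^2$ inequality gives the first claim.

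Every subgradient of a finite convex function is a convex combination of limits of nearby gradients (Rockafellar, Theorem 25.6). Continuity of $\bar y$ gives the second claim.

Finally, $P_tg-P_Tg$ is a reverse martingale, and $\mathbb E\|P_kg-P_Tg\|^2\le\mathbb E\|g\|^2(1/k-1/T)$. Doob's inequality gives (3.2). ∎

### A.3 Proof of Lemma 3

Let $u$ be a unit vector and let $\Lambda/\kappa<\lambda<\rho/2$. Use monotonicity of $\partial\Psi$, Assumption 2 and Lemma 2. The derivative of the objective at $q+\lambda u$ in direction $u$ is at least

$$
u^\top(Y-v-s\bar y(q))+s\kappa\lambda-sE_t\ge s(\kappa\lambda-\Lambda)>0.
$$

By convexity, minimizers exist and lie within $\Lambda/\kappa$ of $q$. The optimality condition at $q'$, together with Lemma 2, gives $Y'$. ∎

### A.4 Proof of Proposition 1

We proceed by induction on the index. The asserted bounds keep all prices within $\rho/2$ of $\nu^*$ for large $T$. The only property of $\theta_i$ that we use is

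$$
\tau_i\|\theta_i-P_t\Delta_i\|\le n_i\epsilon_i, \tag{A.1}
$$

which follows from the choice of $\gamma_i$.

Apply Lemma 3 with $\Psi=TR$, $q=\nu^*$, $Y=Ta^*$, $s=T$ and $v=0$. The common value $q_1=\dots=q_J$ is within $E_t/\kappa$ of $\nu^*$. This proves the claim for $j\le J$.

Now let $j>J$. The same application gives $Y_J\in T\partial R(q_J)$ with $\|Y_J-T\bar y(q_J)\|\le TE_t$. In particular, $\|Y_J-Ta^*\|\le Cn_J\epsilon_J$.

Define $v_i$ by the formula in Algorithm 1 for all $i\ge1$. By (A.1),

$$
v_{i+1}-v_i=(\tau_{i+1}-\tau_i)\hat y_t(p_i)+\tau_i(\theta_i-P_t\Delta_i)=(\tau_{i+1}-\tau_i)\bar y(q_i)+O(n_i\epsilon_i). \tag{A.2}
$$

For $i>J$, the preceding induction step supplies, through Lemma 3, a vector $Y_i\in T\partial R(q_i)$ within $Cn_i\epsilon_i$ of $v_i+(T-\tau_i)\bar y(q_i)$. We claim that for $J\le i<j$,

$$
\|v_{i+1}+(T-\tau_{i+1})\bar y(q_i)-Y_i\|\le Cn_i\epsilon_i .
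$$

For $i>J$ this follows from (A.2). For $i=J$, sum (A.2) starting from $v_1=\tau_1\hat y_t(p_1)$, and use $\sum_{l\le J}n_l\epsilon_l\le Cn_J\epsilon_J$.

Since $T-\tau_{i+1}\asymp n_i$, Lemma 3 now yields

$$
\|q_{i+1}-q_i\|\le C\epsilon_i,\qquad\|Y_{i+1}-Y_i\|\le Cn_i\epsilon_i .
$$

These constants do not depend on $C_1$. As $\sum_{l=J}^i\epsilon_l\le C\epsilon_i$, the first assertion follows.

The point $Y_{i+1}/T$ maximizes $r(a)+q_{i+1}^\top a$ over $\mathcal Z$. Therefore

$$
\Phi(Y_{i+1})-\Phi(Y_i)\le(q_{i+1}-\nu^*)^\top(Y_{i+1}-Y_i)\le CA^2 .
$$

Comparison with $Ta^*$ gives $\Phi(Y_J)\le CA^2$ in the same way. Thus $Y=Y_{2J-1}$ has $\Phi(Y)\le CJA^2\le CM$. The remaining bound follows from $T-\tau_{2J-1}=O(M)$, the definition of $v_{2J-1}$, and (A.1). ∎

### A.5 Proof of Proposition 2

Let $\mathcal G_0=\mathcal E$. Let $\mathcal G_j$ be the event that $\mathcal E$ and the assertions for indices $1,\dots,j$ hold. It suffices to prove $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le C/A$.

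Write "osc" for the diameter of a quantity over the sample sizes $t\in[t_j,T]$. We use two facts. First, a set of diameter $D$, chosen independently of the shift, is split by $[\cdot]_\gamma$ with probability at most $mD/\gamma$. Second, (3.2) gives

$$
\mathbb E\operatorname{osc}P_tg\le C\sqrt{n_j\,\mathbb E\|g\|^2}\,/\,t_j . \tag{A.3}
$$

Put $E^*=\sup_{t\ge t_j}E_t$. Then $\mathbb EE^*\le C\epsilon_j/A$, so $E^*\le\epsilon_j$ except with probability $C/A$. Work on $\mathcal G_{j-1}\cap\{E^*\le\epsilon_j\}$, and restrict the expectations below to this event.

By Proposition 1, each $p_i$ with $i\le j$ is one of the $O(1)$ grid points within $C_1\epsilon_i$ of $\nu^*$. These candidates are determined by the seed. We may therefore apply (A.3) to each candidate, or pair of candidates, and add the bounds.

*The price.* If $j\le J$, then $\operatorname{osc}q_j\le2E^*/\kappa$.

If $j>J$, then $v_j$ is a constant plus $\tau_j\hat y_t(p_{j-1})$, so $\mathbb E\operatorname{osc}v_j\le C\sqrt{n_j}$. Apply Lemma 3 at one sample size, taking $(q,Y)=(q_j,Y_j)$ from another. This gives

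$$
\operatorname{osc}q_j\le C(E^*+n_j^{-1}\operatorname{osc}v_j).
$$

If $\Lambda\ge\kappa\rho/2$, the lemma does not apply, but the bound still holds because $\operatorname{osc}q_j\le2C_1\epsilon_j$.

In both cases $\mathbb E\operatorname{osc}q_j\le C\epsilon_j/A$. The values of $q_j$ and the event we work on are independent of the shift for $p_j$. Hence $p_j$ varies with probability at most $C/A$.

*The offset.* Suppose also that $p_j$ is constant. For each candidate pair, Assumption 3 and boundedness give $\mathbb E\|\Delta_j\|^2\le C\epsilon_j$. Thus

$$
\mathbb E\operatorname{osc}P_t\Delta_j\le C\sqrt{n_j\epsilon_j}/t_j=C\gamma_j/A .
$$

The shift for $\theta_j$ is independent of everything used so far. Hence $\theta_j$ varies with probability at most $C/A$. ∎

### A.6 Proof of Lemma 4

Consider any action sequence with total loss $O(M)$ and total consumption at most $dT+O(M)$. By Lemma 1 and boundedness, its consumption on any interval $I$ is within $C\sqrt{|I|M}$ of $|I|a^*$.

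If $a_i^*\le d_i/2$, every prefix uses at most $d_iT/2+C\sqrt{TM}$ of resource $i$. Otherwise, subtracting the last $s$ periods from the total shows that the first $T-s$ periods use at most

$$
d_iT+CM-sd_i/2+C\sqrt{sM}.
$$

So at least $\bar b$ of every resource remains at all times up to $T-C'M$.

Apply this to the proposals in part 1. In part 2, apply it to the implemented actions $x_t$, using the identity

$$
\mathrm{Reg}=\sum_t\ell_t(x_t)+\Phi\Big(\sum_tb_tx_t\Big)-\Gamma .
$$

In either case, proposals and implemented actions differ in only $O(M)$ periods. Both parts now follow from the identity, Lemma 1(3), boundedness of the losses, the Lipschitz property of $\Phi$, and, for part 2, Assumption 4. ∎

### A.7 Proof of Theorem 1

Work on the event of Proposition 2. In epoch $j$ we have $\|u_t\|\le C\epsilon_j^{3/2}$. Lemma 3 with $\Psi=0$, $s=1$ and $q=p_j$ gives

$$
\|\nu_t-\nu^*\|\le C\sqrt{\epsilon_j},\qquad\epsilon_j(\bar y(\nu_t)-a^*)=u_t+O(\epsilon_j^2). \tag{A.4}
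$$

*Step 1: loss.* By convexity and (3.1),

$$
\ell_{t+1}(\tilde x_{t+1})\le C\epsilon_j\,m_{t+1}(C\epsilon_j)+C\epsilon_j^{3/2}\,m_{t+1}(C\sqrt{\epsilon_j}).
$$

Lemma 1 bounds the sum over the epoch by $C(n_j\epsilon_j^2+\log T)\le CA^2$. The first $t_1$ periods cost $O(M)$. The total loss is therefore $O(M)$.

*Step 2: base consumption.* Call $y_{t+1}(p_j)+\phi_t\Delta_j(\xi_{t+1})$ the *base consumption*. Treat the first $t_1$ requests as served at price $p_1$, which causes an error of $O(M)$.

Substitute $y_s(p_j)=y_s(p_{2J-1})+\sum_{i>j}\Delta_i(\xi_s)$. The coefficient of $\Delta_j(\xi_s)$ in the total is then the fraction of integers $t\in[t_j,t_{j+1})$ with $t\ge s$. So total base consumption equals

$$
T\hat y_T(p_{2J-1})+\sum_{j<2J}\ \sum_{t=t_j}^{t_{j+1}-1}\frac t{n_j}P_t\Delta_j . \tag{A.5}
$$

*Step 3: the correction.* Proposed consumption minus base consumption always has norm at most $C\epsilon_j$. Center these differences at their conditional means given $\mathcal F_t$. The resulting martingale has second moment at most $C\sum_jn_j\epsilon_j^2\le CM$. Its final norm is at most $M$, except with probability $C/M$.

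By (A.4), the conditional means equal $u_t+O(\epsilon_j^2)$ on our event. Adding them to (A.5) replaces each $P_t\Delta_j$ by $\theta_j$. Therefore

$$
\tilde Y=T\hat y_T(p_{2J-1})+\sum_{j<2J}\tau_j\theta_j+O(M).
$$

Proposition 1 at $t=T$ and Lemma 4(1) give $\mathrm{Reg}\le CM$. The failure probability is at most $C\log T/A+C/M\le C\sqrt{\log^3T/M}$. ∎

### A.8 Proof of Lemma 5

By Lemma 4(2), both $|X_T|$ and the total proposed loss are $O(M)$. By Lemma 1(2), a block of length $w^2$ on which $U$ moves by more than $w/\log T$ carries loss at least $c/\log^2T$. There are at most $CM\log^2T\le w$ such disjoint blocks.

Let $L_k$ be the proposed loss in the periods with $2^k\le T-t+1<2^{k+1}$. For $s=T-t\ge T^{3/4}$, Lemma 1 gives

$$
|X_t|\le C\sqrt{s\log T}+C\sum_{2^k\le s}\sqrt{2^kL_k}.
$$

By Cauchy–Schwarz, $X_t^2\le Cs\log T+C\sqrt s\sum_{2^k\le s}2^{k/2}L_k$. Also $\sum_{t\in\mathcal T:\,s\ge2^k}w^2s^{-3/2}\le C2^{-k/2}$. The sum in (5.1) is therefore at most $C\log^2T+C\sum_kL_k\le CM$. ∎

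### A.9 Proof of Proposition 3

Condition on $\mathcal F_{t^-}$. In this proof, put $A=\sqrt{M/K}\ge1$ and write $s=T-t$.

*Step 1: reduction to a simple random walk.* Let $\bar z$ bound $|z_t|$. Give each request in the window an auxiliary sign, equal to $+1$ with probability $(1+z_t/\bar z)/2$. The signs are fair. Given the sign $\pm1$, the mean of $z_t$ is $\pm\mu$, where $\mu=\mathbb Ez_t^2/\bar z>0$.

We can generate the window as follows. Draw two independent i.i.d. stacks from the two conditional request laws. Run an independent simple random walk $S_t$ with $S_{t^-}=0$. At each step, take the next request from the stack indicated by the step's sign.

Given the stacks, the multiset at time $t$ is a function of $(t,S_t)$. By blindness, $X_t-X_{t-1}$ is a function of $(t,S_{t-1},S_t)$. Also $F$ is a function of $S_{t^+}$, and $\sum_{i\le t}z_i=\zeta_t(S_t)$ for some function $\zeta_t$.

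Call the possible values of $S_t$ *sites*. For sites $n<n'$, the difference $\zeta_t(n')-\zeta_t(n)$ is a sum of $n'-n$ independent bounded terms of mean $\mu$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the stacks satisfy

$$
\zeta_t(n')-\zeta_t(n)\ge\mu(n'-n)/2\quad\text{for all }t\text{ and all }n'-n\ge w. \tag{A.6}
$$

Fix such stacks, and let $p$ be the conditional probability of the event in the proposition. It suffices to show $p\ge c\min\{1,K/A\}$. We may assume $p\le1/100$.

*Step 2: a potential.* We use the median argument behind Lévy's inequality. Let $G_t(n)$ be a median of $F-(X_{t^+}-X_t)$ given $S_t=n$. The conditional law of this variable, given the whole past, depends only on $S_t$.

At the first time that $|X_t-G_t(S_t)|>M$, the event $|X_{t^+}-F|>M$ therefore has conditional probability at least $1/2$. It follows that

$$
\mathcal G=\{\text{the window is }M\text{-tame, and }|X_t-G_t(S_t)|\le M\text{ throughout it}\}
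$$

has probability at least $1-3p$.

Put $H_t=G_t-\zeta_t$. Say that a *jump* occurs at $t\in\mathcal T$ if

$$
|H_{t+w^2}(S_{t+w^2})-H_t(S_t)|>2w/\log T .
$$

On $\mathcal G$ we have $|U_t-H_t(S_t)|\le M\le w/(2\log T)$. By (5.1), at most $w$ jumps occur on $\mathcal G$.

*Step 3: calm sites.* A site $n$ at time $t\in\mathcal T$ is *calm* if the probability of a jump at $t$, given $S_t=n$, is at most $1/5$.

The law of a $w^2$-step walk is unimodal, with atoms of mass at most $1/w$. Its shifts by an even distance of at most $w$ are therefore within total variation distance $1/2$. So two calm sites within distance $w$ have a common endpoint that is a jump from neither. Their $H_t$ values differ by at most $4w/\log T$.

Split the sites at time $t$ into *cells* of $D_t=\lceil C_3A\sqrt s\rceil$ consecutive sites, leaving fewer than $D_t$ over. Call a cell *blocked* if at least $w/4$ of its sites are not calm.

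In an unblocked cell, consecutive calm sites are within distance $w$. Two calm sites with $n'-n\ge w$ are thus joined by a greedy chain of at most $3(n'-n)/w$ steps between calm sites, each of length at most $w$. With (A.6), this gives

$$
G_t(n')-G_t(n)\ge\Big(\frac\mu2-\frac{12}{\log T}\Big)(n'-n)\ge\frac\mu4(n'-n).
$$

Call a site *low* if $|G_t(n)|\le9A\sqrt s$. The calm low sites of an unblocked cell have diameter at most $\max\{w,72A\sqrt s/\mu\}$. For a large constant $C_3$, at most one tenth of the sites of an unblocked cell are low.

*Step 4: many cells are blocked.* Give each $t\in\mathcal T$ the weight $w^2/s$. The total weight lies in $[K/3,K]$. By (5.1) and Markov's inequality, the set

$$
\mathcal T'=\{t\in\mathcal T:\mathbb E[X_t^2\mathbf 1_{\mathcal G}]\le6A^2s\}
$$

has weight at least $K/6$. Since $M\le A\sqrt s$, for $t\in\mathcal T'$ the site $S_t$ is low with probability at least $0.97-6/64>0.8$.

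Replace the probability mass function of $S_t$ by its minimum on each cell, and by zero on the leftover sites. By unimodality, this removes mass at most

$$
3D_t/\sqrt{t-t^-}\le CT^{-(\alpha-\beta)/12}=o(1).
$$

Under the reduced measure, low sites have mass at least $0.7$, and low sites in unblocked cells have mass at most $0.1$. So blocked cells have mass at least $0.6$.

*Mark* exactly $\lceil w/4\rceil$ non-calm sites in each blocked cell. For $t\in\mathcal T'$ and $t^-\le t'<t$,

$$
\mathbb P(S_t\text{ marked})\ge\frac{cw}{A\sqrt s},\qquad
\mathbb P(S_t\text{ marked}\mid S_{t'})\le Cw\Big(\frac1{A\sqrt s}+\frac1{\sqrt{t-t'}}\Big). \tag{A.7}
$$

For the second bound, note that the cellwise maxima of a unimodal mass function sum to at most $1/D_t$ plus three times its largest atom. Taking $t'=t^-$ also gives $\mathbb P(S_t\text{ marked})\le Cw/(A\sqrt s)$.

*Step 5: second moment.* Define

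$$
Z=\sum_{t\in\mathcal T'}\frac w{\sqrt s}\,\mathbf 1\{S_t\text{ is marked and a jump occurs at }t\}.
$$

Marked sites are not calm, so (A.7) gives $\mathbb EZ\ge cK/A$.

To bound $\mathbb EZ^2$, drop the jump condition and condition on the earlier of the two times. Comparison with an integral gives

$$
\sum_{t\in\mathcal T,\ t>t'}\frac{w^2}{\sqrt{(T-t)(t-t')}}\le C\qquad(t'\in\mathcal T).
$$

Hence (A.7) yields $\mathbb EZ^2\le C(K/A)(1+K/A)$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $c\min\{1,K/A\}$.

We have $s\ge T^{3/4}$ and $A\le T^{1/24}$. So on that event the number of jumps is at least $cT^{3/8}/(Aw)>w$. By Step 2, the event is disjoint from $\mathcal G$. Thus $3p\ge c\min\{1,K/A\}$, and $K/A=\sqrt{K^3/M}$. ∎

### A.10 Proof of Theorem 2 and Corollary 1

*Part 1.* Put $M'=C_2M$ and take the window with $(\alpha,\beta)=(1,3/4)$. Let $F$ be a conditional median of $X_{t^+}-X_T$ given $\mathcal F_{t^+}$. By blindness, it can be chosen as a function of the seed and the multiset. The median property gives

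$$
\mathbb P(|X_{t^+}-F|>M')\le2\,\mathbb P(|X_T|>M').
$$

Proposition 3 and Lemma 5 now imply

$$
c\sqrt{\log^3T/M}\le3\big(\mathbb P(\mathrm{Reg}>M)+1/T\big).
$$

The term $1/T$ is negligible in the stated range.

*Part 2.* We may assume that $\varepsilon$ is small. Put $M'=C_2\varepsilon\log^3T$ and $k=\lfloor(C_2\varepsilon)^{-1/3}/4\rfloor$. Split the exponent range $[3/4,1]$ into $k$ equal parts. This gives $k$ consecutive windows, each with $K^3\ge M'$.

Let $\mathcal B$ be generated by the seed, the multisets of these windows, and the multiset of the remaining periods. Given $\mathcal B$, the orders within these time blocks are independent. By blindness, the increments of $X$ over them are independent too.

Let $W_i$ be the increment over window $i$, and put

$$
Q_i=\max_u\mathbb P(|W_i-u|\le M'\mid\mathcal B).
$$

Both $Q_i$ and a maximizer $u_i$ depend only on the seed and the first $i$ multisets. Define the adapted variables $\eta_i=1-Q_i\mathbf 1\{\text{window }i\text{ is }M'\text{-tame}\}\in[0,1]$. They satisfy

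$$
2\eta_i\ge(1-Q_i)+\mathbf 1\{\text{window }i\text{ is not }M'\text{-tame}\}.
$$

Proposition 3 with $F=X_{t^-}+u_i$ gives $\mathbb E[\eta_i\mid\mathcal F_{t^-}]\ge c$. By Azuma's inequality, $\sum_i\eta_i\ge ck/2$ except with probability $e^{-c'k}$.

The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states the following. If independent variables $W_i$ put mass at most $Q_i$ on every interval of a given length, then their sum puts mass at most $C(\sum_i(1-Q_i))^{-1/2}$ on every such interval. Adding a further independent term preserves this bound.

On $\mathcal E\cap\{\mathrm{Reg}\le\varepsilon\log^3T\}$, Lemma 5 gives $|X_T|\le M'$ and $\eta_i=1-Q_i$ for all $i$. Applying the inequality conditionally on $\mathcal B$, we obtain

$$
\mathbb P(\mathrm{Reg}\le\varepsilon\log^3T)\le1/T+e^{-c'k}+C/\sqrt k\le C\varepsilon^{1/6}.
$$

For Corollary 1, apply Theorem 1 with $M=C\delta^{-2}\log^3T$. The lower bound follows from part 1 when $\delta$ is below a small constant, and from part 2 otherwise. ∎

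### A.11 Proof of Theorem 3

We replace gradual switching by a counter for each direction. For $v\in V$, let

$$
g_{j,v}=\epsilon_j^2+\|\Delta_j\|\,\mathbf 1\{\Delta_j\text{ is a positive multiple of }v\}.
$$

Fix a small constant $\eta\le1/10$. In step 1 of Algorithm 1, using independent one-dimensional roundings, define instead

$$
\log\theta_{j,v}=[\log P_tg_{j,v}]_{\eta n_j/t_j},\qquad\theta_j=\sum_{v\in V}(\theta_{j,v}-\epsilon_j^2)\,v .
$$

Replace steps 2 and 3 by the following rule. Propose $x_{t+1}(p_{j-1})$ if $\Delta_j(\xi_{t+1})$ has direction $v$ and $tP_tg_{j,v}<\tau_j\theta_{j,v}$. Otherwise propose $x_{t+1}(p_j)$. Three parts of the analysis need checking.

*Accuracy.* Work on $\mathcal E$ with $t\ge t_j$. Once $p_{j-1}$ and $p_j$ satisfy the bounds of Proposition 1, Lemma 1(1) gives $\sum_vP_tg_{j,v}\le C(1+C_1)\epsilon_j$. Hence

$$
\tau_j\|\theta_j-P_t\Delta_j\|\le C\eta(1+C_1)n_j\epsilon_j .
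$$

For small $\eta$ this is (A.1), so the induction in Proposition 1 goes through.

*Stability.* For each candidate pair of prices, $g=g_{j,v}$ satisfies $\mathbb Eg^2\le C\,\mathbb Eg$ and $\mathbb Eg\ge\epsilon_j^2$. Letting the upper time limit in (3.2) tend to infinity shows that $P_tg\ge\mathbb Eg/2$ for all $t\ge t_j$, except with probability $C/A$.

On that event, (A.3) bounds the expected oscillation of $\log P_tg$ by $Cn_j/(t_jA)$. So $\theta_{j,v}$ varies with probability at most $C/(\eta A)$. Proposition 2 therefore holds, with every $\theta_{j,v}$ constant on $[t_j,T]$.

*Consumption.* On the stability event, $|\log P_tg_{j,v}-\log\theta_{j,v}|\le\eta n_j/(2t_j)$ for all $t\in[t_j,T]$. The increasing counter $tP_tg_{j,v}$ is thus below $\tau_j\theta_{j,v}$ at $t_j$ and above it at $t_{j+1}$. It first reaches that level at some time $\sigma_v\in(t_j,t_{j+1}]$, with overshoot $O(1)$.

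The contribution of $\Delta_j$ in (A.5) becomes

$$
\sum_v\big(\sigma_vP_{\sigma_v}g_{j,v}-\epsilon_j^2\sigma_v\big)v=\tau_j\theta_j+O(1+n_j\epsilon_j^2)=\tau_j\theta_j+O(A^2).
$$

This gives the same formula for $\tilde Y$ as in A.7. The total loss is $O(M)$ by (3.1) and Lemma 1(1). Proposition 1 and Lemma 4(1) complete the proof. ∎
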